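# The Minimax Regret of Stochastic Probing with Binary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of stochastic probing problems under binary feedback. In each round, a policy adaptively compares up to $m$ of $n$ independent random variables with thresholds chosen among $k$ values, and the learner sees only the outcomes of these comparisons. Agarwal et al. (2024) proved a regret bound of $\tilde O(n\sqrt{kT}+nk)$ over $T$ rounds for monotone problems. We show that, up to factors polylogarithmic in $nkT$, the minimax regret is
$$
\min\Big\{T,\ \min\big\{\sqrt{nkT},\ n^{1/3}m^{1/6}T^{2/3}\big\}+n\min\{m,k\}\Big\}.
$$
The upper bound needs neither monotonicity nor smoothness, while the lower bound holds even when every policy has a monotone reward. The algorithm attaining this rate is not computationally efficient. For monotone problems, we also give an algorithm that makes one call per round to an approximation oracle and has approximate regret $\tilde O(\sqrt{nkT})$. It attains the optimal rate $\tilde\Theta(n^{1/3}T^{2/3})$ for sequential posted pricing in polynomial time.

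## 1 Introduction

Stochastic probing is a family of sequential decision problems in which a policy inspects independent random variables one at a time and earns a reward determined by what it finds. When the distributions are unknown, the policy must be learned over repeated rounds. Three kinds of feedback have been considered (Agarwal et al., 2024): (i) semi-bandit feedback, which reveals each inspected value, (ii) censored feedback, which reveals the value truncated at a chosen threshold, and (iii) binary feedback, which reveals only whether the value reaches the threshold. Our subject is *the minimax regret under binary feedback*.

There are $n$ items, and each has $k$ possible thresholds. A policy is a decision tree of depth at most $m\le n$ whose nodes ask questions of the form "is $X_i\ge x$?". The learner knows the feasible policies and their rewards, but not the distributions. It can gather data only by running feasible policies.

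**Table 1:** Regret bounds for probing with threshold comparisons.

| Result | Problems | Regret | Efficient |
|---|---|---|---|
| Kleinberg and Leighton (2003) | Pricing, one buyer | $\tilde\Theta(T^{2/3})$ | Yes |
| Singla and Wang (2024) | Sequential pricing | $\tilde O(\mathrm{poly}(n)\,T^{2/3})$ | Yes |
| Agarwal et al. (2024) | Monotone | $\tilde O(n\sqrt{kT}+nk)$ | With an oracle |
| **Proposition 1, Theorem 8** | All | The minimax rate (1) | No |
| **Theorem 9** | Monotone | $\tilde O(\sqrt{nkT})$ | With an oracle |
| **Corollary 10** | Sequential pricing | $\tilde\Theta(n^{1/3}T^{2/3})$ | Yes |

**Example.** A seller meets $n$ buyers with independent values and makes them take-it-or-leave-it offers. The seller learns who accepted, but never sees a value. With one unit for sale and revenue as the reward, this is sequential posted pricing. The model also covers rewards that are discontinuous in the prices, such as a bonus for reaching a revenue target. For such rewards, rounding the prices to a coarse grid can destroy the value of a policy.

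Since $\mathbb P(X_i\ge x)$ decreases in $x$, answers at nearby thresholds can be pooled. Two obstacles stand in the way of using this. First, data at one threshold give only a one-sided bound at another, so an optimistic learner may have to walk through all $k$ thresholds. Second, a probe deep in a tree is reached only after particular earlier answers, whose probabilities are unknown. The learner therefore cannot tell in advance which policy will collect the data it needs.

**Related Work.** The closest work is the extended version of Agarwal et al. (2024), whose binary-feedback model we follow. Besides the upper bound in Table 1, they give an $\Omega(T^{2/3})$ lower bound for continuous distributions. This leaves open the optimal dependence on $n$, whether a polynomial dependence on $k$ can be avoided, and whether monotonicity matters. Under semi-bandit feedback, $\tilde O(\sqrt{nT})$ regret is known for Pandora's box and the prophet inequality (Liu et al., 2025), and for strongly monotone problems (Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026). Harada et al. (2026) study semi-bandit learning without monotonicity, and Guo et al. (2021) study learning from complete samples. In these models, one observation answers every threshold question about an item. Karp and Kleinberg (2007) and Meister and Nietert (2021) learn from threshold comparisons when the learner may choose its queries freely.

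Our proofs use several existing tools. We use policy elimination (Dudík et al., 2011) and confidence bands for monotone binary regression (Dimitriadis et al., 2023). Planning through well-estimated transitions and ignoring regions that are hard to reach go back to Kearns and Singh (2002) and Jin et al. (2020). Lemma 4 uses the adaptive composition argument for Rényi divergences (Mironov, 2017; Feldman and Zrnic, 2021). Lemma 3 uses a variance-aware transportation inequality of Abouei et al. (2026); see also Talebi and Maillard (2018).

**Contributions and Organization.**

- We prove a lower bound with three nontrivial regimes. One is an initial cost of order $n\min\{m,k\}$, which arises even without noise (Section 2.1).
- We give an algorithm that matches this bound up to logarithmic factors, for all $n,m,k,T$ and every policy class. Thus monotonicity does not improve the worst-case regret by more than such factors (Section 3).
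- For monotone problems, we improve the oracle-efficient bound of Agarwal et al. (2024) by a factor of $\sqrt n$, up to logarithms. We also determine the minimax regret of sequential posted pricing (Section 4).

## 2 Notation and Problem Setup

Write $[n]=\{1,\dots,n\}$, and fix integers $1\le m\le n$, $k\ge2$ and $T\ge1$. Item $i\in[n]$ has a random value $X_i\in\{0,\dots,k\}$, and these values are independent. A *probe* is a pair $a=(i,x)\in[n]\times[k]$, and its answer is $\mathbf 1\{X_i\ge x\}$. The unknown distribution is described by
$$
F(a)=F_i(x)=\mathbb P(X_i\ge x).
$$
A *model* is any collection $G$ of $n$ nonincreasing functions from $[k]$ to $[0,1]$. We write $G(1\mid a)=G(a)$ and $G(0\mid a)=1-G(a)$.

A *policy* $\sigma$ is a binary decision tree with a probe at each internal node and a reward in $[0,1]$ at each leaf. Each path contains at most $m$ probes, all on different items. Hence, under a model $G$, the answer to $a$ is Bernoulli with mean $G(a)$ given the earlier answers. Let $\mathbb E_G^\sigma$ denote expectation over the resulting path, and let $f(\sigma,G)$ be the expected reward.

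A *problem* is a known finite set $\mathcal C$ of policies. Finiteness costs at most $1$ in regret, since there are finitely many trees and any class contains a finite subclass that approximates its rewards within $1/T$. Put $\mathrm{OPT}(G)=\max_{\sigma\in\mathcal C}f(\sigma,G)$. The problem is *monotone* if $G\ge G'$ pointwise implies $\mathrm{OPT}(G)\ge\mathrm{OPT}(G')$.

In round $t$, the learner chooses $\sigma_t\in\mathcal C$, runs it on fresh values, and observes the path. Its regret is
$$
R_T=T\cdot\mathrm{OPT}(F)-\mathbb E\sum_{t=1}^T f(\sigma_t,F).
$$
The minimax regret is $\sup_{\mathcal C}\inf_{\text{learner}}\sup_F R_T$. We compare it with
$$
\Phi=\min\Big\{T,\ \min\big\{\sqrt{nkT},\ n^{1/3}m^{1/6}T^{2/3}\big\}+n\min\{m,k\}\Big\}. \tag{1}
$$
Throughout, $L=\lceil4\log_2(4nkT)\rceil$, so $L\ge12$. The notation $\tilde O$ hides powers of $L$, and $\mathrm{kl}(p,p')$ is the Kullback–Leibler divergence between Bernoulli distributions.

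### 2.1 Lower Bounds

**Proposition 1.** *There is a universal constant $c>0$ with the following property. For all $n,m,k,T$, there is a problem on which every learner has $R_T\ge c\,\Phi$ for some $F$. In this problem, the reward of every policy is a nondecreasing function of $(X_1,\dots,X_n)$.*

The proof, in Appendix A, uses two problems. The first consists of $m$ parallel searches for a slightly raised answer probability, each with weight $1/\sqrt m$ in the reward. The second is a combination lock, in which each answer is revealed only if all earlier guesses were correct.

All three terms matter. Take $m=k=n$. Then $\Phi$ is of order $T$ until $T=n^2$, and stays of order $n^2$ until $T=n^{9/4}$. It is of order $\sqrt n\,T^{2/3}$ until $T=n^3$, and of order $n\sqrt T$ afterwards.

## 3 Confidence Bands and Optimal Algorithm

The algorithm maintains a set $\Pi\subseteq\mathcal C$ of active policies and a confidence band for $F$. Each phase estimates the values of all active policies and then removes the poor ones. Proofs for this section are in Appendices B and C.

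**Confidence bands.** For each item, split $[k]$ recursively into two intervals whose sizes differ by at most one. We call the resulting intervals *cells*. There are fewer than $2k$ cells per item, and the splitting ends in singletons after at most $d=\lceil\log_2k\rceil$ levels.

Let $\theta(p)=\arcsin\sqrt p\in[0,\pi/2]$. If cell $I$ of item $i$ has received at least $N\ge1$ probes, let $\hat\theta_{i,I,N}$ be $\theta$ applied to the mean of its first $N$ answers. Define
$$
\overline\theta_i(x)=\frac\pi2\wedge\min_{I,N:\ \max I\le x}\Big(\hat\theta_{i,I,N}+\sqrt{L/N}\Big),
\qquad
\underline\theta_i(x)=0\vee\max_{I,N:\ \min I\ge x}\Big(\hat\theta_{i,I,N}-\sqrt{L/N}\Big).
$$
Both $\overline F=\sin^2\overline\theta$ and $\underline F=\sin^2\underline\theta$ are models. A model $G$ is *in the band* if $\underline F\le G\le\overline F$. The band only shrinks over time.

The *width* of a probe is $w(a)=(\overline\theta(a)-\underline\theta(a))_+$. For a path, let $W$ be the sum of $w(a)^2$ over its probes. Let $W_t$ be this sum for the path of round $t$, computed with the band at the start of that round.

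**Lemma 2.** *With probability at least $1-4nkTe^{-L}$, the model $F$ is in the band at all times. Moreover, for any learner, $\sum_{t\le T}W_t\le5nkL^2$ always holds.*

**Lemma 3.** *Suppose $F$ and $G$ are in the band. Let $\sigma$ be any policy, and let $V(\sigma)$ be the variance of its reward under $F$. Then*
$$
|f(\sigma,G)-f(\sigma,F)|\le\sqrt{6L\,V(\sigma)\,\mathbb E_F^\sigma W}+3L\,\mathbb E_F^\sigma W+\frac1{8T}.
$$

**Trusted probes.** To reduce widths, we must predict how often a policy reaches a given set of probes. These frequencies can be small, so we need multiplicative accuracy. Such accuracy is available on an initial part of each path.

Let $\overline p(y\mid a)$ and $\underline p(y\mid a)$ be the larger and the smaller of $\overline F(y\mid a)$ and $\underline F(y\mid a)$. The answer $y$ to $a$ is *reliable* if
$$
\overline p(y\mid a)\le(1+1/L)\,\underline p(y\mid a).
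$$
A probe on a path is *trusted* if all earlier answers are reliable and the squared widths of the earlier probes sum to at most $1/(34L^2)$. Trusted probes form a prefix of the path. They remain trusted as the band shrinks around $F$.

**Lemma 4.** *Let $g$ map probes to $[0,3]$, and let $S_g$ be the sum of $g$ over the trusted probes of a path. For all models $G,G'$ in the band and every policy $\sigma$,*
$$
\mathbb E_G^\sigma S_g\le2\,\mathbb E_{G'}^\sigma S_g+1/T.
$$
*Consequently, if $F$ is in the band and $\hat\sigma$ maximizes $\mathbb E_{\overline F}^\sigma S_g$ over $\sigma\in\Pi$, then*
$$
\mathbb E_F^\sigma S_g\le4\,\mathbb E_F^{\hat\sigma}S_g+3/T\qquad\text{for all }\sigma\in\Pi. \tag{2}
$$

The trusted prefix also carries a substantial share of the uncertainty. Let $W^\circ$ be the sum of squared widths over the trusted probes, and define
$$
u(\sigma)=\mathbb E_F^\sigma\min\{W,1\},\qquad
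q(\sigma)=\mathbb P_F^\sigma(\text{some probe is not trusted}).
$$

**Lemma 5.** *If $F$ is in the band, then*
$$
q(\sigma)\le66L^2\,\mathbb E_F^\sigma W^\circ,\qquad
u(\sigma)\le67L^2\,\mathbb E_F^\sigma W^\circ,\qquad
\mathbb E_F^\sigma W^\circ\le3u(\sigma).
$$

**Searching at one scale.** Call a probe *$j$-wide* if its width exceeds $2^{-j}$. A cell lying between two well-sampled cells can contain a $j$-wide probe only if $\theta(F_i)$ drops by about $2^{-j}$ across the three cells. Since $F_i$ is nonincreasing, only $O(2^j)$ cells per item need further refinement.

The routine $\mathrm{Cover}(j,\gamma)$ performs this refinement for all items at once. During a call, $\overline F$ and "trusted" refer to the band at the start of the call, while widths refer to the current band. Set
$$
B=\big\lceil12300\,nL^2\min\{k,2^j\}/\gamma\big\rceil,
$$
and declare the cell $[k]$ of every item *live*. A live cell is *undersampled* if it has received fewer than $64L4^j$ probes since round 1. Repeat the following steps $d+1$ times.

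1. In each of $B$ rounds, play a policy in $\Pi$ that maximizes the expected number, under $\overline F$, of trusted probes in the currently undersampled cells.
2. Drop the undersampled cells and the cells with no $j$-wide probe. Replace every other live cell by its two children.

A singleton that is not undersampled has width at most $2^{-j}/4$, so the cells that are split do have children.

Lemmas 6 and 7 hold on one event $\mathcal E$ of probability at least $1-1/T$, defined in Appendix C. They apply to every call that ends by round $T$.

**Lemma 6.** *For each $\sigma\in\Pi$, the expected number under $F$ of probes that are trusted at the start of $\mathrm{Cover}(j,\gamma)$ and $j$-wide at its end is at most $4^j\gamma$.*

**Combining the scales.** Narrowing the trusted probes lengthens the trusted prefix, which can expose new wide probes. The search must therefore be repeated. A search at scale $j$ costs up to $2^j$ times as much as one at scale $0$, so we run it $2^j$ times less often.

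For $h\le1/2$, the routine $\mathrm{Halve}(h)$ is defined in two cases.

- **If $k\ge m$:** Let $J$ be the least integer with $134L^2m4^{-J}\le h$, and put $\gamma=h/(1072L^3)$. Let $S$ be the least multiple of $2^J$ that is at least $4288L^3(2^J+m)$. In each step $s=1,\dots,S$, call $\mathrm{Cover}(j,\gamma)$ for every $j\in\{0,\dots,J\}$ such that $2^j$ divides $s$.
- **If $k<m$:** In each of $\lceil3000nkL^4/h\rceil$ rounds, play a maximizer of $\mathbb E_{\overline F}^\sigma W^\circ$ over $\Pi$, using the current band.

**Lemma 7.** *If $u(\sigma)\le2h$ for all $\sigma\in\Pi$ before $\mathrm{Halve}(h)$, then $u(\sigma)\le h$ for all $\sigma\in\Pi$ after it.*

> **Algorithm 1: Elimination with threshold search**
>
> Set $\Pi=\mathcal C$. For $r=1/2,1/4,\dots$, run the following phase, stopping after round $T$.
>
> 1. Call $\mathrm{Halve}(h)$ for $h=1/2,1/4,\dots$, ending with the first $h\le r/(400L^2)$.
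> 2. Put $\eta=r^2/(24L)$, and let $J'$ be the least integer with $m4^{-J'}\le\eta/2$. Call $\mathrm{Cover}(j,\eta/(8L))$ for $j=0,\dots,J'$.
> 3. Remove every $\sigma\in\Pi$ with $f(\sigma,\overline F)<\max_{\sigma'\in\Pi}f(\sigma',\overline F)-2r$.

Stage 1 makes whole paths trusted with probability at least $1-r/2$. Stage 2 then reduces the expected sum of squared widths on the trusted part to order $r^2$. The separation matters because the repeated searches are needed only at accuracy $r$. Running them to accuracy $r^2$ would turn the additive term $nm$ of our bound into $\sqrt{nmT}$.

**Theorem 8.** *There is a universal constant $C$ such that, for every problem and every $F$, Algorithm 1 has $R_T\le CL^{15}\Phi$. Hence the minimax regret is $\tilde\Theta(\Phi)$, both over all problems and over monotone problems.*

The theorem extends to thresholds in $[0,1]$ when the values have densities bounded by a known $M\ge1$. Run the algorithm as if each threshold were rounded to a grid with $k=\lceil2MmT^2\rceil$ points. Rounding changes each answer probability by at most $M/k$. Policy values therefore change by at most $1/T^2$, and the two interactions can be coupled with probability at least $1-1/T$. The regret is $\tilde O(n^{1/3}m^{1/6}T^{2/3}+nm)$, with $M$ appearing only in logarithms.

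## 4 Computing the Policies

Algorithm 1 optimizes over $\Pi$, which may be very large. We first give cases in which the optimal rate can be attained efficiently, and then describe what limits these results. Proofs for Subsection 4.1 are in Appendix D.

### 4.1 Tractable Cases

**Monotone problems.** For $\alpha\in(0,1]$, an *$\alpha$-oracle* takes a model $G$ and returns $\sigma\in\mathcal C$ with $f(\sigma,G)\ge\alpha\,\mathrm{OPT}(G)$. The *optimistic rule* plays the oracle's output on $\overline F$ in every round. This is the scheme of Agarwal et al. (2024), applied to the band of Section 3.

**Theorem 9.** *For every monotone problem and every $\alpha$-oracle, the optimistic rule satisfies*
$$
\alpha T\,\mathrm{OPT}(F)-\mathbb E\sum_{t=1}^Tf(\sigma_t,F)
\le\sqrt{30nkL^3\,\mathbb E\sum_{t=1}^TV(\sigma_t)}+15nkL^3+2.
$$

Since $V(\sigma_t)\le1/4$ and the left side is at most $T$, this gives $\tilde O(\sqrt{nkT})$. For $\alpha=1$, it matches Proposition 1 whenever $k\le(mT/n)^{1/3}$.

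**Sequential posted pricing.** Here $n$ buyers arrive in a fixed order, with arbitrary independent value distributions on $[0,1]$. The seller posts a price in $[0,1]$ to each buyer until one accepts, and the reward is the accepted price.

**Corollary 10.** *For $T\ge n$, the minimax regret of sequential posted pricing is $\tilde\Theta(n^{1/3}T^{2/3})$. The upper bound is attained in polynomial time.*

### 4.2 Limitations

**Optimism alone does not attain $\Phi$.** Consider one buyer with value $1/2$ and prices $1/k,\dots,1$, where $k$ is even. The model $\overline F$ equals $1$ below the smallest price tried so far. With an exact oracle, the optimistic rule starts at price $1$ and lowers its smallest price by at most $1/k$ per round. It therefore makes no sale in the first $k/2$ rounds.

**Some dependence on $k$ is necessary.** The following example adapts an obstruction from bilateral trade (Cesa-Bianchi et al., 2021). Let $X_1=z$ and $X_2=k+1-z$, where $z\in[k]$ is drawn uniformly once and then fixed. Policy $x$ probes $(1,x)$ and $(2,k+1-x)$, and pays $1$ exactly when both answers are positive. This happens only if $x=z$. Across all histories, a deterministic learner uses fewer than $4^t/3$ policies in its first $t$ rounds. Its average regret is thus at least $\frac23\min\{T,\lfloor\log_4k\rfloor\}$.

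## 5 Conclusion

We determined the minimax regret of stochastic probing with binary feedback up to polylogarithmic factors, in all four parameters. The rate is the same with and without monotonicity. For monotone problems with few thresholds it is attained with one oracle call per round, and the same method is optimal for sequential posted pricing. We have not optimized the power of $L$, and we do not know whether an oracle-efficient algorithm attains $\Phi$ when $k$ is large.

# Supplementary Materials

## A Lower Bound Derivation

All lower bounds average over a finite set of models, so it suffices to consider deterministic learners. We start with the change-of-measure argument of Auer et al. (2002).

**Lemma 11.** *Let $\mathcal A_1,\dots,\mathcal A_A$ be disjoint sets of probes, with $A\ge2$, such that every path contains at most one probe from their union. Suppose $F^s$ agrees with $F^0$ outside $\mathcal A_s$, and $\mathrm{kl}(F^0(a),F^s(a))\le\kappa$ for $a\in\mathcal A_s$. Let $N_s$ count the probes made in $\mathcal A_s$ over $T$ rounds. If $\kappa T\le A/8$, then*
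$$
\frac1A\sum_{s=1}^A\mathbb E_{F^s}N_s\le\frac{3T}4.
$$

*Proof.* By the chain rule, the divergence between the laws of the history under $F^0$ and $F^s$ is at most $\kappa\,\mathbb E_{F^0}N_s$. Pinsker's inequality gives
$$
\mathbb E_{F^s}N_s\le\mathbb E_{F^0}N_s+T\sqrt{\kappa\,\mathbb E_{F^0}N_s/2}.
$$
Since $\sum_sN_s\le T$, Jensen's inequality bounds the average by $T/A+T\sqrt{\kappa T/(2A)}\le3T/4$. ∎

### A.1 Parallel searches

Form $m$ disjoint groups of $b=\lfloor n/m\rfloor$ items, so that $bm\ge n/2$. Fix an integer $K$ with $2\le K\le k$, and put
$$
\varepsilon=\min\Big\{\frac1{\sqrt m},\ \frac1{2K},\ \frac17\sqrt{\frac{bK}T}\Big\}.
$$
In the base model, each probe $(i,x)$ with $x\le K$ has answer probability $p_x=3/4-x/(2K)$. Larger thresholds have probability zero.

Independently in each group, choose one of its $bK$ probes with $x\le K$ uniformly at random, and raise its probability by $\varepsilon$. Call this probe *planted*. Since $\varepsilon\le1/(2K)$, the result $F$ is a model, and its probabilities at thresholds $x\le K$ lie in $[1/4,3/4]$.

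A policy chooses one probe $(i_l,x_l)$ with $x_l\le K$ from each group $l$. Given the answers $y_l$, let
$$
Z=\frac1{\sqrt m}\sum_{l=1}^m(y_l-p_{x_l}).
$$
Let $\psi$ denote clipping to $[-4,4]$. The reward is
$$
\frac12+\frac1{16}\big(\psi(Z)-\mathbb E_{\rm base}\psi(Z)\big).
$$
It lies in $[0,1]$ and is nondecreasing in the values.

Consider a policy that uses $\nu$ planted probes, and raise their probabilities one at a time. Each change increases $\mathbb E\psi(Z)$ by
$$
\varepsilon\,\mathbb E\Big[\psi\Big(Z'+\frac{1-p}{\sqrt m}\Big)-\psi\Big(Z'-\frac p{\sqrt m}\Big)\Big],
$$
where $p$ is the base probability of that probe and $Z'$ is the contribution of the other groups. The bracket lies in $[0,1/\sqrt m]$, and equals $1/\sqrt m$ when $|Z'|\le3$. The variable $Z'$ has mean in $[0,1]$ and variance at most $1/4$, so Chebyshev's inequality gives $\mathbb P(|Z'|>3)\le1/16$. Hence
$$
\frac{15}{16}\cdot\frac{\nu\varepsilon}{16\sqrt m}\le f(\sigma,F)-\frac12\le\frac{\nu\varepsilon}{16\sqrt m}.
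$$

Apply Lemma 11 to each group, fixing the planted probes of the other groups. Take $A=bK$ and $\kappa=16\varepsilon^2/3$, which is valid because $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. We have $\kappa T\le16A/147\le A/8$. The learner therefore makes at most $3mT/4$ planted probes on average. Comparing with the policy that uses all $m$ planted probes, its average regret is at least
$$
\frac{\varepsilon}{16\sqrt m}\Big(\frac{15}{16}-\frac34\Big)mT
=\Omega\Big(\min\Big\{T,\ \frac{\sqrt m\,T}K,\ \sqrt{nKT}\Big\}\Big).
$$

Let $K_0=(mT/n)^{1/3}$, so that $\sqrt m\,T/K_0=\sqrt{nK_0T}=n^{1/3}m^{1/6}T^{2/3}$. Choose $K=\min\{k,\max\{2,\lceil K_0\rceil\}\}$. Then $\min\{k,K_0\}\le K\le2\max\{1,K_0\}$, and the regret is
$$
\Omega\big(\min\{T,\ \sqrt{nkT},\ n^{1/3}m^{1/6}T^{2/3}\}\big). \tag{3}
$$

### A.2 A combination lock

If $n=1$, then (3) already proves Proposition 1. Assume $n\ge2$, and put $s=\min\{m,k,\lfloor n/2\rfloor\}$. Note that $s\ge\min\{m,k\}/3$.

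A policy is a sequence $(i_1,\dots,i_s)$ of distinct items. It probes $(i_1,s),(i_2,s-1),\dots,(i_s,1)$ in order and stops at the first negative answer. Its reward is $1$ if all answers are positive and $0$ otherwise. This reward is nondecreasing in the values.

Draw a sequence $(i_1^*,\dots,i_s^*)$ of distinct items uniformly. Give item $i_l^*$ the deterministic value $s+1-l$, and give all other items value $0$. By induction on $l$, the first $l$ answers are positive exactly when the first $l$ items of the policy are correct. So the feedback reveals only the length of the correct prefix, and $\mathrm{OPT}=1$.

Extend the learner beyond round $T$ so that it eventually tries every policy. Condition on $i_1^*,\dots,i_{l-1}^*$. Until it finds $i_l^*$, the learner tries candidates for position $l$, after the correct prefix, in an order that does not depend on $i_l^*,\dots,i_s^*$. Since $i_l^*$ is uniform among $n-l+1$ items, the expected number of distinct wrong candidates tried is $(n-l)/2\ge n/4$.

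Let $D$ be the sum of these numbers over $l$. Then $\mathbb ED\ge sn/4$ and $D\le sn$, so $\mathbb P(D\ge sn/8)\ge1/8$. Each wrong candidate ends a round before the first success, so the first $D$ rounds earn nothing. The average regret is therefore at least
$$
\tfrac18\min\{T,sn/8\}=\Omega\big(\min\{T,\ n\min\{m,k\}\}\big). \tag{4}
$$
The larger of (3) and (4) is $\Omega(\Phi)$, which proves Proposition 1. ∎

## B Confidence Bands

The vector $(\sqrt{G(1\mid a)},\sqrt{G(0\mid a)})$ is the point $(\sin\theta,\cos\theta)$ on the unit circle, with $\theta=\theta(G(a))$. A chord is no longer than its arc. Thus any two models in the band satisfy
$$
\sum_{y\in\{0,1\}}\Big(\sqrt{G(y\mid a)}-\sqrt{G'(y\mid a)}\Big)^2\le w(a)^2. \tag{5}
$$

### B.1 Proof of Lemma 2

Jensen's inequality gives
$$
\mathrm{kl}(p,p')\ge-2\ln\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)
=-2\ln\cos\big(\theta(p)-\theta(p')\big)\ge\big(\theta(p)-\theta(p')\big)^2.
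$$
Given the past, every answer in cell $I$ of item $i$ has mean between $F_i(\max I)$ and $F_i(\min I)$. Apply the Chernoff bound for adapted Bernoulli variables to the first $N$ such answers. It shows that each of the two inequalities
$$
\theta(F_i(\max I))-\sqrt{L/N}\ \le\ \hat\theta_{i,I,N}\ \le\ \theta(F_i(\min I))+\sqrt{L/N} \tag{6}
$$
fails with probability at most $e^{-L}$. There are at most $2nkT$ triples $(i,I,N)$. When (6) holds for all of them, $F$ is in the band at all times, because each $F_i$ is nonincreasing.

A probe already made $N\ge1$ times has $w(a)^2\le4L/N$, by its singleton cell. Also, $w(a)^2\le\pi^2/4$ always holds. Each probe is made at most once per round, so
$$
\sum_{t\le T}W_t\le nk\big(\pi^2/4+4L(1+\ln T)\big)\le5nkL^2.\qquad∎
$$

### B.2 Proof of Lemma 3

We use the following inequality from the analysis of the convex relaxation in Abouei et al. (2026). For distributions $P,Q$ on a finite set and a real function $g$,
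$$
\mathbb E_Qg-\mathbb E_Pg\le\sqrt{2\operatorname{Var}_P(g)\,\mathrm{KL}(P,Q)}+(\max g-\mathbb E_Pg)\,\mathrm{KL}(P,Q). \tag{7}
$$

Let $G'=(1-2^{-L})G+2^{-L}F$, which is a model in the band. Coupling the answers gives
$$
|f(\sigma,G)-f(\sigma,G')|\le m2^{-L}\le1/(8T).
$$

Fix a probe $a$ and an answer $y$. Write $p=F(y\mid a)$ and $p'=G'(y\mid a)$. If $p'=0$, then $p=0$ and this answer can be ignored. Otherwise, $\rho=p/p'\le2^L$. The divergence $\mathrm{kl}(F(a),G'(a))$ is the sum over $y$ of the terms $p'(\rho\ln\rho-\rho+1)$.

If $\rho\le4$, the term is at most $p'(\rho-1)^2\le9(\sqrt p-\sqrt{p'})^2$. If $\rho>4$, it is at most $p\ln\rho\le4L\ln2\,(\sqrt p-\sqrt{p'})^2$. By (5),
$$
\mathrm{kl}(F(a),G'(a))\le3L\,w(a)^2.
$$
The chain rule now bounds the divergence between the path laws under $F$ and $G'$ by $3L\,\mathbb E_F^\sigma W$. Apply (7) to the reward and to one minus the reward. ∎

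### B.3 Proof of Lemma 4

**One probe.** Fix $a$ and $y$. Abbreviate $w=w(a)$, $p=G(y\mid a)$ and $p'=G'(y\mid a)$, and drop the arguments of $\overline p$ and $\underline p$.

Suppose first that $y$ is unreliable. By (5),
$$
w\ge\sqrt{\overline p}-\sqrt{\underline p}\ge\sqrt{\overline p}\,\big(1-(1+1/L)^{-1/2}\big)\ge\frac{\sqrt{\overline p}}{4L}.
$$
Therefore
$$
\overline p\le16L^2w^2,\qquad|p-p'|\le2\sqrt{\overline p}\,w\le8Lw^2. \tag{8}
$$
In particular,
$$
0\le p'+(L+1)(p-p')+17L^2w^2. \tag{9}
$$
Inequality (9) also holds for a reliable answer with $\overline p=0$.

Suppose next that $y$ is reliable and $\overline p>0$. Then $p,p'>0$ and $\rho=p/p'\le1+1/L$. Taylor's theorem gives
$$
\rho^{L+1}\le1+(L+1)(\rho-1)+eL^2(\rho-1)^2.
$$
Moreover, $p'(\rho-1)^2=(1+\sqrt\rho)^2(\sqrt p-\sqrt{p'})^2\le6w^2$. Hence
$$
p\rho^L\le p'+(L+1)(p-p')+17L^2w^2. \tag{10}
$$
Sum (9) or (10), as appropriate, over the two answers. The terms in $p-p'$ cancel, leaving
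$$
\sum_{\substack{y\text{ reliable}\\G(y\mid a)>0}}G(y\mid a)\Big(\frac{G(y\mid a)}{G'(y\mid a)}\Big)^L\le1+34L^2w^2\le e^{34L^2w^2}. \tag{11}
$$

**The whole tree.** For a node $v$, let $P_G(v)$ be the probability of reaching it under $G$. Let $W(v)$ be the sum of squared widths of the probes before $v$. Let $\mathcal V_s$ be the set of nodes at depth $s$ that have $P_G(v)>0$ and are reached through reliable answers only. On these nodes, $\rho(v)=P_G(v)/P_{G'}(v)$ is finite. Induction on $s$ using (11) gives
$$
\sum_{v\in\mathcal V_s}P_G(v)\,\rho(v)^Le^{-34L^2W(v)}\le1.
$$
A trusted node has $34L^2W(v)\le1$. So, at each depth, the trusted nodes with $\rho(v)>2$ have total probability at most $e2^{-L}$ under $G$. All other trusted nodes satisfy $P_G(v)\le2P_{G'}(v)$. Summing over at most $m$ depths,
$$
\mathbb E_G^\sigma S_g\le2\,\mathbb E_{G'}^\sigma S_g+3em2^{-L}\le2\,\mathbb E_{G'}^\sigma S_g+1/T.
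$$

If $F$ is in the band, so is $\overline F$. Two applications of this bound then give (2):
$$
\mathbb E_F^\sigma S_g\le2\,\mathbb E_{\overline F}^\sigma S_g+\frac1T
\le2\,\mathbb E_{\overline F}^{\hat\sigma}S_g+\frac1T
\le4\,\mathbb E_F^{\hat\sigma}S_g+\frac3T.\qquad∎
$$

### B.4 Proof of Lemma 5

If a path has an untrusted probe, then either a trusted probe received an unreliable answer, or $W^\circ>1/(34L^2)$. By (8), a probe $a$ receives an unreliable answer with conditional probability at most $32L^2w(a)^2$. The first event thus has probability at most $32L^2\,\mathbb E_F^\sigma W^\circ$. By Markov's inequality, the second has probability at most $34L^2\,\mathbb E_F^\sigma W^\circ$. This proves the bound on $q(\sigma)$.

The bound on $u(\sigma)$ follows from
$$
\min\{W,1\}\le W^\circ+\mathbf 1\{\text{some probe is not trusted}\}.
$$
Finally, $W^\circ\le1/(34L^2)+\pi^2/4<3$ and $W^\circ\le W$. Hence $W^\circ\le3\min\{W,1\}$. ∎

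## C Proofs of the Regret Upper Bound

Write $\mathbb E_t$ for expectation given the history before round $t$. If $Y_t\in[0,b]$ is determined by the end of round $t$, convexity gives $\mathbb E_te^{-Y_t/b}\le e^{-\mathbb E_tY_t/(2b)}$. Thus, for any fixed block of rounds, with probability at least $1-e^{-L}$,
$$
\sum_t\mathbb E_tY_t\le2\sum_tY_t+2bL. \tag{12}
$$

The lengths of all calls are deterministic, so the schedule of Algorithm 1 is fixed in advance. We apply (12) to two kinds of blocks.

- For each execution of step 1 of Cover, $Y_t$ counts the probes in cells that were undersampled at the start of round $t$. Here $b=m$.
- For each call to Halve with $k<m$, $Y_t$ is the realized value of $W^\circ$ in round $t$. Here $b=3$.

Let $\mathcal E$ be the event that (6) always holds and that (12) holds for all such blocks completed by round $T$. There are at most $T$ blocks, so
$$
\mathbb P(\mathcal E^c)\le(4nkT+T)e^{-L}\le1/T.
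$$
We work on $\mathcal E$ from now on. Since every width is less than $2$, for any integer $J\ge0$ we also have
$$
w^2\le4^{-J}+4\sum_{j=0}^J4^{-j}\,\mathbf 1\{w>2^{-j}\}. \tag{13}
$$

### C.1 Proof of Lemma 6

**The number of live cells.** Fix an item $i$ and an execution of step 2. Let $I_1<\dots<I_s$ be its live cells that are not undersampled. Put $N=64L4^j$, so that $\sqrt{L/N}=2^{-j}/8$.

Take $1<l<s$ and $x\in I_l$. Bound $\overline\theta_i(x)$ using $I_{l-1}$, and bound $\underline\theta_i(x)$ using $I_{l+1}$. By (6),
$$
w(i,x)\le\delta_l+2^{-j}/2,\qquad
\delta_l=\theta(F_i(\min I_{l-1}))-\theta(F_i(\max I_{l+1})).
$$
For indices $l$ in one residue class modulo $3$, the intervals $[\min I_{l-1},\max I_{l+1}]$ are disjoint. Since $F_i$ is nonincreasing, $\delta_l\ge0$ and $\sum_l\delta_l\le3\pi/2$.

A cell $I_l$ with $1<l<s$ contains a $j$-wide probe only if $\delta_l>2^{-j}/2$. Including the two end cells, at most $2+3\pi2^j\le12\cdot2^j$ cells are split. Live cells are also disjoint. Each item therefore always has at most $24K$ live cells, where $K=\min\{k,2^j\}$.

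**The cells dropped as undersampled.** Fix one execution of step 1 and a policy $\sigma\in\Pi$. Let $z$ be the expected number, under $F$, of trusted probes of $\sigma$ in the cells that are still undersampled at the end of this step.

These cells were undersampled in all $B$ rounds. Apply (2) with the band at the start of the call, taking $g$ to be the indicator of the cells undersampled at round $t$. This gives $z\le4\,\mathbb E_tY_t+3/T$ in every round.

A cell receives at most one probe per round, and stops being undersampled after $N$ probes. Hence
$$
\sum_tY_t\le24nKN=1536\,nLK4^j.
$$
By (12), $m\le n$ and $B\le T$,
$$
Bz\le4\big(3072\,nLK4^j+2mL\big)+3\le12300\,nLK4^j.
$$
The choice of $B$ yields $z\le4^j\gamma/L$.

**Conclusion.** No live cell remains after $d+1$ iterations. Widths never increase, so a probe that is $j$-wide at the end must lie in a cell dropped as undersampled. Summing the bound on $z$ over the $d+1\le L$ iterations proves the lemma. ∎

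### C.2 Proof of Lemma 7

**The case $k\ge m$.** The call ends by round $T$, so every value of $B$ used in it is at most $T$. By minimality of $J$, we have $4^J<536L^2m/h\le B\le T$. In particular, $J+1\le L$.

Suppose some $\sigma\in\Pi$ has $u(\sigma)>h$ at the end. Since $u(\sigma)$ never increases, it exceeds $h$ throughout the call. At any time, define
$$
c_j=4^{-j}\,\mathbb E_F^\sigma\#\{j\text{-wide probes}\},\qquad
v_j=4^{-j}\,\mathbb E_F^\sigma\#\{\text{trusted }j\text{-wide probes}\}.
$$
Each $c_j$ is nonincreasing in time. On every path,
$$
4^{-j}\#\{j\text{-wide probes}\}\le\min\{W,m4^{-j}\}\le(1+m4^{-j})\min\{W,1\}.
$$
So, at the start of the call,
$$
c_j\le2h(1+m4^{-j}). \tag{14}
$$

At the start of each step $s$, Lemma 5 and (13) give
$$
h<67L^2\Big(m4^{-J}+4\sum_{j=0}^Jv_j\Big)\le\frac h2+268L^2\sum_{j=0}^Jv_j.
$$
Some $j$ therefore has $v_j>h/(536L^3)=2\gamma$. Label step $s$ with one such $j$.

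For each $j$, divide the steps into consecutive windows of length $2^j$. The last step of each window calls $\mathrm{Cover}(j,\gamma)$. Suppose a window contains a step $s$ labeled $j$, and consider the nodes of $\sigma$ that are trusted and $j$-wide at the start of step $s$. They contribute more than $2\gamma$ to $c_j$. They are still trusted when the window's call to $\mathrm{Cover}(j,\gamma)$ starts. By Lemma 6, those that remain $j$-wide after this call contribute at most $\gamma$. Thus $c_j$ decreases by more than $\gamma$ during the window.

By (14), at most $2h(1+m4^{-j})/\gamma$ of these windows contain a step labeled $j$. Counting all labeled steps,
$$
S\le\frac{2h}\gamma\sum_{j=0}^J\big(2^j+m2^{-j}\big)<4288L^3(2^J+m).
$$
This contradicts the choice of $S$.

**The case $k<m$.** Let $B\le T$ be the length of the call. Fix $\sigma\in\Pi$, and let $u$ be the final value of $u(\sigma)$. Lemma 5 and (2), with $g=w^2$, show that in every round
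$$
\frac{u}{67L^2}\le4\,\mathbb E_tY_t+\frac3T.
$$
Since $Y_t\le W_t$, Lemma 2 and (12) give
$$
\frac{Bu}{67L^2}\le4(10nkL^2+6L)+3\le43nkL^2.
$$
Hence $u\le2881nkL^4/B\le h$. ∎

### C.3 Proof of Theorem 8

**Accuracy of a phase.** Consider a phase that is completed by round $T$. The values of $B$ in its second stage exceed both $1/r$ and $8m/\eta>4^{J'}$. Therefore $r\ge1/T$ and $J'+1\le L$.

Fix $\sigma\in\Pi$. Since $u(\sigma)\le1$ always holds, repeated use of Lemma 7 gives $u(\sigma)\le r/(400L^2)$ after stage 1. At that time, Lemma 5 gives
$$
q(\sigma)\le198L^2u(\sigma)\le r/2.
$$
Using the band at that time, cut the tree just before the first untrusted probe on each path. Give the new leaves reward $0$ to obtain a policy $\sigma^-$, and reward $1$ to obtain a policy $\sigma^+$. Then, for every model $G$,
$$
f(\sigma^-,G)\le f(\sigma,G)\le f(\sigma^+,G),\qquad
f(\sigma^+,F)-f(\sigma^-,F)\le r/2. \tag{15}
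$$

All probes of the cut tree are trusted at the start of every call in stage 2. By Lemma 6 and (13), the band at the end of stage 2 satisfies
$$
\mathbb E_F^{\sigma^\pm}W\le m4^{-J'}+4(J'+1)\frac\eta{8L}\le\eta.
$$
Apply Lemma 3 with this band and $V(\sigma^\pm)\le1/4$:
$$
|f(\sigma^\pm,\overline F)-f(\sigma^\pm,F)|\le\frac r4+\frac{r^2}8+\frac1{8T}\le\frac r2.
$$
Together with (15), this proves
$$
|f(\sigma,\overline F)-f(\sigma,F)|\le r\qquad\text{for all }\sigma\in\Pi.
$$

By induction over phases, an optimal policy is never removed, and every survivor of the phase has value at least $\mathrm{OPT}(F)-4r$. Each round of the phase with parameter $r$ therefore costs at most $8r$. This also holds in the first phase, and in a final incomplete phase.

**Length of a phase.** Suppose $r\ge1/T$, so that $J$ and $J'$ are $O(L)$. A call to $\mathrm{Cover}(j,\gamma)$ takes $O(nL^3\min\{k,2^j\}/\gamma)$ rounds.

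If $k\ge m$, then $\mathrm{Halve}(h)$ makes $S/2^j$ calls at scale $j$, where $S=O(L^4(\sqrt{m/h}+m))$. Its length is
$$
O\Big(\frac{nL^4S}{\gamma}\Big)=O\Big(nL^{11}\Big(\frac{\sqrt m}{h^{3/2}}+\frac mh\Big)\Big).
$$
The smallest $h$ in stage 1 exceeds $r/(800L^2)$. Summing a geometric series, stage 1 takes $O(nL^{14}(\sqrt m\,r^{-3/2}+m/r))$ rounds. Note that $\sqrt m\le\min\{k,\sqrt m/r\}$ in this case. If $k<m$, stage 1 takes $O(nkL^6/r)$ rounds.

Since $2^{J'}=O(\sqrt{mL}/r)$, stage 2 takes $O(nL^7\min\{k,\sqrt m/r\}/r^2)$ rounds. In both cases, the length $T_r$ of the phase satisfies
$$
rT_r=O\Big(nL^{14}\Big(\min\{m,k\}+\min\Big\{\frac kr,\frac{\sqrt m}{r^2}\Big\}\Big)\Big). \tag{16}
$$

**Total regret.** Let
$$
r_*=\min\big\{\sqrt{nk/T},\ (n\sqrt m/T)^{1/3}\big\}.
$$
Then $r_*\ge1/T$ and $n\min\{k/r_*,\sqrt m/r_*^2\}\le r_*T$.

The phases with $r\le r_*$ cost at most $8r_*T$ in total. There are at most $L$ other phases, and each costs at most $8rT_r$. The event $\mathcal E^c$ adds at most $1$ to the expected regret. By (16),
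$$
R_T=O\big(L^{15}(r_*T+n\min\{m,k\})\big).
$$
Since $r_*T=\min\{\sqrt{nkT},n^{1/3}m^{1/6}T^{2/3}\}$ and $R_T\le T$, the upper bound follows.

The problems in Proposition 1 are monotone, because models $G\ge G'$ admit a coupling in which every value under $G$ is at least its counterpart under $G'$. This gives both minimax statements. ∎

## D Proofs for the Tractable Cases

### D.1 Proof of Theorem 9

If $F$ is in the band at the start of round $t$, monotonicity gives
$$
f(\sigma_t,\overline F)\ge\alpha\,\mathrm{OPT}(\overline F)\ge\alpha\,\mathrm{OPT}(F).
$$
By Lemma 3,
$$
\alpha\,\mathrm{OPT}(F)-f(\sigma_t,F)\le\sqrt{6L\,V(\sigma_t)\,\mathbb E_tW_t}+3L\,\mathbb E_tW_t+\frac1{8T}.
$$
The band fails with probability at most $1/T$, which contributes at most $1$ in total. Sum over $t$, take expectations, and apply the Cauchy–Schwarz inequality. The result follows from $\mathbb E\sum_tW_t\le5nkL^2$. ∎

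### D.2 Proof of Corollary 10

**Upper bound.** Write $F_i(p)=\mathbb P(X_i\ge p)$. The optimal revenues from buyer $i$ onwards satisfy $U_{n+1}=0$ and
$$
U_i=\max_p\big\{F_i(p)\,p+(1-F_i(p))\,U_{i+1}\big\}.
$$
Since price $1$ is available, the maximum may be restricted to $p\ge U_{i+1}$. The same holds for the revenues $U_i'$ obtained with prices in $\{1/k,\dots,1\}$. Backward induction shows that the grid problem is monotone, and the recursion is an exact polynomial-time oracle for it.

We claim that $U_i'\ge U_i-1/k$. Take an optimal $p\ge U_{i+1}$, and round it down to a multiple $p'$ of $1/k$. If $p'=0$, then $U_i\le p<1/k$ and the claim is immediate. Otherwise, induction and $F_i(p')\ge F_i(p)$ give
$$
U_i'\ge F_i(p')\,p+(1-F_i(p'))\,U_{i+1}-1/k\ge U_i-1/k.
$$
Theorem 9 now gives regret $\tilde O(\sqrt{nkT}+nk+T/k)$. Choosing $k=\max\{2,\lceil(T/n)^{1/3}\rceil\}$ gives $\tilde O(n^{1/3}T^{2/3})$.

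**Lower bound.** We adapt the perturbed revenue curve of Kleinberg and Leighton (2003) to $n$ buyers. Put
$$
K=\max\{2,\lceil(T/n)^{1/3}\rceil\},\qquad\varepsilon=\frac1{2K},\qquad
v_i=\frac{n+1-i}{16n}.
$$
Let $p_0=0$, and let $p_x=1/2+x\varepsilon$ for $x\in[K]$. The values are supported on these points, with base probabilities
$$
F_i(p_x)=\frac1{16n(p_x-v_{i+1})},\qquad x\in[K].
$$
For each buyer, independently choose a uniform $x_i^*\in[K]$ and multiply $F_i(p_{x_i^*})$ by $1+\varepsilon$. We have
$$
\frac{1+\varepsilon}{p_x-v_{i+1}}\le\frac1{p_x-\varepsilon-v_{i+1}}.
$$
So each $F_i$ remains nonincreasing, and is at most $1/(7n)$ at all positive prices. Call a price for buyer $i$ *planted* if it lies in $(p_{x_i^*-1},p_{x_i^*}]$.

For posted prices $\pi_1,\dots,\pi_n$, let $q_i$ be the probability of reaching buyer $i$. Telescoping shows that the expected revenue equals
$$
v_1+\sum_{i=1}^nq_i\Big(F_i(\pi_i)(\pi_i-v_{i+1})-\frac1{16n}\Big).
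$$
The bracket is at most $\varepsilon/(16n)$ for a planted price, and at most $0$ otherwise. At the prices $p_{x_i^*}$, every bracket equals $\varepsilon/(16n)$ and every $q_i\ge6/7$. Hence
$$
\mathrm{OPT}\ge v_1+\frac67\cdot\frac\varepsilon{16}.
$$

Apply Lemma 11 to each buyer, using the $K$ price intervals as the sets of probes. Its proof does not require the set of thresholds to be finite. We may take $\kappa=\varepsilon^2/(6n)$, and $T\le nK^3$ gives $\kappa T\le K/24$. The learner thus offers at most $3nT/4$ planted prices on average. Its average regret is at least
$$
\frac{\varepsilon T}{16}\Big(\frac67-\frac34\Big)=\Omega(T/K)=\Omega\big(n^{1/3}T^{2/3}\big).\qquad∎
$$
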